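\documentclass[conference,a4paper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm}
\usepackage{microtype}
\usepackage[space]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\Pg}{P_{\mathrm{guess}}}
\newcommand{\Cp}{C_{\mathrm{perfect}}}
\newcommand{\Cs}{C_{\mathrm{strong}}}
\newcommand{\cb}{\hat{c}_{\mathrm{b}}}
\newcommand{\Xb}{\hat{X}_{\mathrm{b}}}
\newcommand{\vx}[1]{\mathsf{#1}}

\begin{document}

\title{Perfect Secrecy Can Cost an Arbitrarily Large Factor in Secure Network Coding with Randomised Relays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that, in acyclic noiseless networks where every vertex may use a private random key, the perfect-secrecy capacity can be an arbitrarily small fraction of the strong-secrecy capacity. For each power of two $q\ge 8$, we construct a network with one multicast message and one eavesdropper, whose links are fixed and known. It supports rate $q-6$ with zero error and exponentially small leakage, but at most rate $10\log_2 q+31$ with vanishing error and zero leakage. On these networks, whose size grows with $q$, the mapping of Ong, Vellambi, Kliewer, and Yeoh from secure network coding to secure index coding does not preserve perfect-secrecy capacity to within any constant factor.
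\end{abstract}

\section{Introduction}

Secure network coding was first posed with \emph{perfect} secrecy, which requires the eavesdropper's observation to be exactly independent of the message~\cite{caiyeung}. Under this criterion, Ong, Vellambi, Kliewer, and Yeoh~\cite{ovky} carried the equivalence between network and index coding~\cite{eel} over to the secure setting, with a random key at every vertex. Much of the wiretap literature asks for less. \emph{Strong} secrecy requires the leakage to vanish as the block size grows, and \emph{weak} secrecy requires only the leakage per channel use to vanish.

Several results suggest that the choice matters little. Weak and strong secrecy give the same capacity for key agreement and wiretap channels~\cite{maurerwolf}, and for wiretap networks~\cite{jalaliho,mga}. Mojahedian, Gohari, and Aref~\cite{mga} showed that perfect secrecy also costs nothing when network codes are linear, and the same holds for index coding with shared keys and vanishing error~\cite{mag}. The reduction of Huang, Ho, Langberg, and Kliewer~\cite{hhlk} from multiple unicast to secure unicast holds under all three criteria. These results leave open how much rate perfect secrecy can cost when network codes are non-linear.

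In this paper, we show that the cost is not bounded by any constant factor. Our instances have a single message, many destinations, and a single eavesdropper. They have zero-error codes of rate $q-6$ with exponentially small leakage. Yet, for \emph{every} code of block size $n$ and error probability at most $1/2$, the eavesdropper can guess the whole message with probability $2^{-O(n\log q)}$. Perfectly secure codes are therefore limited to rate $O(\log q)$ (Theorem~\ref{thm:network}). Since our codes make no errors and our converse allows them, the gap is due to the secrecy criterion alone.

We then apply the network-to-index mapping of~\cite{ovky} to these instances (Theorem~\ref{thm:index}). With zero error and exactly the prescribed broadcast length, the perfectly secure rate remains $O(\log q)$, as~\cite{ovky} predicts. It rises to at least $q-6$ if we allow either $O(\log n)$ more broadcast bits or an exponentially small error probability. The code equivalence of~\cite{ovky} was extended to non-zero error and leakage in~\cite{okvy}, where translating an index code that makes errors may increase the leakage. Theorem~\ref{thm:index} shows that no translation for this mapping can always keep zero leakage and vanishing error, even if it gives up a constant factor in rate.

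Our proof draws on several earlier ideas. Lemma~\ref{lem:guess} is a guessing version of the conditional information inequality of Zhang and Yeung~\cite{zy}, and uses their divergence argument. Kaced and Romashchenko~\cite{kr} showed that this inequality can fail when its hypotheses hold only in the limit. We need it to fail by an unbounded factor in a particular form, and give a construction with subsets for this purpose. We also need the network to constrain codes that operate far below capacity. For this, we combine many copies of a small network, in the spirit of the gap amplifications in~\cite{bkl,bgs}; the use of large girth follows~\cite{bgs}. Constraining a variable by adding it to an independent message is a device from~\cite{changrantdual,eel}.

\section{Problem Definition and Notation}

Logarithms are to base two, $[n]=\{1,\dotsc,n\}$, and $\oplus$ is bitwise addition. All random variables have finite alphabets.

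\subsection{Secure network coding}

\subsubsection{Instances}
We use the model of Chan and Grant~\cite{changrant} as presented in~\cite{ovky}, with one message and one eavesdropper. An instance $I$ consists of the following:
\begin{itemize}
\item an acyclic directed graph $(\mathcal{V},\mathcal{E})$, in which link $e$ has a positive integer capacity $c_e$;
\item a source vertex, holding a message $M$ that is uniform on a set $\mathcal{M}$, and a set of destinations, each requiring $M$;
\item a set $\mathcal{B}\subseteq\mathcal{E}$ of links that the eavesdropper observes.
\end{itemize}
Vertices other than the source may have no incoming links. In the convention of~\cite{ovky}, they originate messages of rate zero.

\subsubsection{Randomised network codes}
Each vertex $v$ has a key $Z_v$ of arbitrary distribution. The keys and $M$ are mutually independent. In a code of block size $n$, link $e$ carries a symbol $X_e\in\{0,1\}^{c_en}$. It is a function of the incoming symbols and the key of the tail of $e$, and also of $M$ if the tail is the source. Each destination estimates $M$ from its incoming symbols. The rate is $\frac1n\log|\mathcal{M}|$.

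\subsubsection{Error and leakage}
Let $\Pe$ be the probability that some destination errs. The \emph{leakage} is $I(M;\bm{X}_{\mathcal{B}})$. The eavesdropper's best probability of guessing the message is
\[
\Pg=\sum_{\bm{x}}\max_{\mu\in\mathcal{M}}\Pr\{M=\mu,\ \bm{X}_{\mathcal{B}}=\bm{x}\}.
\]
If the leakage is zero, then $\Pg=1/|\mathcal{M}|$.

\subsubsection{Capacities}
$\Cs(I)$ is the supremum of all $R$ for which there are codes of rate at least $R$ whose error probability and leakage both vanish as $n\to\infty$. $\Cp(I)$ is defined in the same way, except that the leakage of each code must be zero.

\subsection{Secure index coding}

In secure index coding~\cite{dsc}, a sender holds independent messages and broadcasts a binary string $\Xb$ of fixed length. The string may depend on private randomness. Each receiver knows some messages, and must decode others from these and $\Xb$. The eavesdropper observes $\Xb$ and knows some messages. The leakage is the mutual information between all that it has and the message to be protected.

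\section{Separating Perfect from Strong Secrecy\\ in Secure Network Coding}

Fix a power of two $q\ge8$, and set
\[
b=2^q,\quad m=qb,\quad u=bm,\quad s=2\log q+6.
\]
We first describe a local code, and then a network in which many copies of it are run.

\subsection{A local code}

The local code takes five binary strings $U,K,L,J,C$, whose lengths are
\begin{gather*}
w_U=u,\quad w_K=\log m,\quad w_L=\Big\lfloor\log\tbinom{u-m}{b-1}\Big\rfloor,\\
w_J=\Big\lfloor\log\tbinom{m}{b}\Big\rfloor-1,\quad w_C=\lceil\log u!\rceil+w_K+w_J .
\end{gather*}
Regard $\mathbb{Z}_m$ as a subset of a ground set $\mathcal{U}$ of size $u$. Split $C$ into $(C_0,C_1,C_2)$ according to the three terms of $w_C$, and let
\begin{equation}
\omega=(C_0,\ C_1\oplus K,\ C_2\oplus J). \label{eq:omega}
\end{equation}
Through fixed maps, these strings name the following objects:
\begin{itemize}
\item $C_0$ names a permutation $\pi$ of $\mathcal{U}$. Every permutation has one or two names.
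\item $C_1\oplus K$ names, bijectively, an element $\tilde K\in\mathbb{Z}_m$.
\item $C_2\oplus J$ names, injectively, a $b$-subset $\tilde J\subset\mathbb{Z}_m$ with no $q$ cyclically consecutive elements. There are enough such subsets, since at most a fraction $mq^{-q}\le1/2$ of all $b$-subsets contain such a run.
\item $L$ names, injectively, a $(b-1)$-subset $\tilde L\subset\mathcal{U}\setminus\mathbb{Z}_m$.
\end{itemize}
Let $t\in\{0,\dotsc,q-1\}$ be the least integer with $\tilde K+t\notin\tilde J$, and let $T=\tilde J\cup\{\tilde K+t\}$. Define
\[
A=\pi(\tilde K),\qquad B=\pi(\tilde J),\qquad D=\pi(T\cup\tilde L).
\]
Then $A\in D$, $B\subset D$, $|B|=b$, and $|D|=2b$.

For $0\le i\le b-2$, we have $u-m-i>(b-1)(m-1)$, and hence $\frac{u-1-i}{u-m-i}\le1+\frac1{b-1}$. It follows that
\[
\tbinom{u}{b}=m\tbinom{u-1}{b-1}\le 3m\tbinom{u-m}{b-1}\le2^{w_K+w_L+3}.
\]
Also, $\binom{m}{b+1}\le q\binom{m}{b}\le2^{w_J+\log q+2}$. We can therefore define the outputs of the local code as follows:
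\begin{itemize}
\item $U'=U\oplus\bm{1}_D$, where $\bm{1}_D$ is the indicator vector of $D$.
\item The $b$-subset $D\setminus B$ of $\mathcal{U}$ is encoded injectively by strings $K'$ and $L'$ of lengths $w_K$ and $w_L$, and three extra bits.
\item The $(b+1)$-subset $T$ of $\mathbb{Z}_m$ is encoded injectively by a string $J'$ of length $w_J$, and $\log q+2$ extra bits.
\item $S$ consists of $t$ and all the extra bits. It has $s-1$ bits.
\end{itemize}

\begin{lemma}\label{lem:local}
In the local code,
\begin{enumerate}
\item $U$ is determined by $(U',K',L',S,B)$;
\item $U$ is determined by $(U',J',S,C,L)$;
\item $K$ and $L$ are determined by $(U',S,C,U,J)$;
\item $J$ is determined by $(U',S,C,U,K,L)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In 1), we know $B$ and $D\setminus B$. In 2), we know $\pi$, $T$, and $\tilde L$. Either way, we obtain $D$, and then $U$. In 3) and 4), $U\oplus U'$ gives $D$, and $\pi^{-1}(D)$ splits into $T$ and $\tilde L$. Given $T$ and $t$, each of $\tilde J$ and $\tilde K$ determines the other. Finally, $C$ converts these back to $J$ and $K$.
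\end{IEEEproof}

A party holding $A$ and a party holding $D$ will extract about $q$ secret bits against an eavesdropper holding $B$. The secrecy is not perfect, because $A\in B$ with probability $1/q$. The network is designed so that every code has a weakness of this kind.

\subsection{The instance}

Let $N=2w_U+w_K+w_L+w_J$. Since free groups are residually finite, there is a finite group $\Gamma$ with elements $a_U,a_K,a_L,a_J$ such that no non-empty reduced word of length at most $4N+1$ in these elements and their inverses equals the identity.

\noindent\underline{Construction of the instance $I_q$}:
\begin{itemize}
\item \emph{Cells and wires.} A cell is a pair $g=(\ell,\gamma)\in[N]\times\Gamma$. For each level $\ell\in[N+1]$, each $\gamma\in\Gamma$, and each type $x\in\{U,K,L,J\}$, there is a vertex $(\ell,\gamma,x)$, called a wire. The inputs of $g$ are the four wires $(\ell,\gamma,x)$, written $\vx U_g,\vx K_g,\vx L_g,\vx J_g$. Its outputs are the four wires $(\ell+1,\gamma a_x,x)$, written $\vx U'_g,\vx K'_g,\vx L'_g,\vx J'_g$.

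\item \emph{Inside a cell.} There is one source vertex, and each cell $g$ has five further vertices $\vx C_g,\vx P_g,\vx S_g,\vx B_g,\vx F_g$. The links are
\begin{align*}
\vx C_g,\vx U_g,\vx K_g,\vx L_g,\vx J_g&\to\vx P_g,\\
\vx P_g&\to\vx U'_g,\vx K'_g,\vx L'_g,\vx J'_g,\vx S_g,\\
\vx C_g,\vx J_g&\to\vx B_g,\\
\text{source},\vx C_g,\vx K_g&\to\vx F_g.
\end{align*}

\item \emph{Views.} Each wire has a family of vertex sets, called its views. The only view of a wire at level $N+1$ is the set containing just that wire. The views of the inputs of $g$ are the following sets, where $\mathcal{O}_x$ ranges over the views of the output of $g$ of type $x$:
\begin{align*}
\vx U_g:\quad&\mathcal{O}_U\cup\mathcal{O}_K\cup\mathcal{O}_L\cup\{\vx S_g,\vx B_g\},\\
\vx U_g:\quad&\mathcal{O}_U\cup\mathcal{O}_J\cup\{\vx S_g,\vx C_g,\vx L_g\},\\
\vx K_g\text{ and }\vx L_g:\quad&\mathcal{O}_U\cup\{\vx S_g,\vx C_g,\vx U_g,\vx J_g\},\\
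\vx J_g:\quad&\mathcal{O}_U\cup\{\vx S_g,\vx C_g,\vx U_g,\vx K_g,\vx L_g\}.
\end{align*}

\item \emph{Destinations.} For each cell $g$ and each view $\mathcal{O}$ of $\vx U'_g$, there is a destination $(g,\mathcal{O})$. It has a link from every vertex in $\mathcal{O}\cup\{\vx U_g,\vx S_g,\vx F_g\}$.

\item \emph{Capacities.} The link from $\vx P_g$ to its output of type $x$ has capacity $w_x$, and the link $\vx P_g\to\vx S_g$ has capacity $s$. Every other link has capacity $w_C$, which is at least $u$.

\item \emph{Eavesdropper.} $\mathcal{B}$ consists of all outgoing links of all the vertices $\vx B_g$ and $\vx F_g$.
\end{itemize}
The graph is finite and acyclic. At level one, $\vx B_g$ has no outgoing link, and is kept only for uniformity of notation.

\begin{theorem}\label{thm:network}
For each power of two $q\ge8$, the instance $I_q$ has the following properties.
\begin{enumerate}
\item[(a)] There is an $\alpha>0$ such that, for all large $n$, some code of rate $q-6$ has zero error and leakage at most $2^{-\alpha n}$.
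\item[(b)] Every code with $\Pe<1$, of any rate and any block size $n$, satisfies
\[
\log\frac1{\Pg}\le sn+\frac{(4s+1)n+1}{1-\Pe}.
\]
\end{enumerate}
In particular,
\[
\Cs(I_q)\ge q-6,\qquad \Cp(I_q)\le10\log q+31.
\]
\end{theorem}

The bound on $\Cp$ follows from (b) by setting $\Pg=1/|\mathcal{M}|$ and letting $\Pe\to0$, since $5s+1=10\log q+31$.

\subsection{Proof of Theorem~\ref{thm:network}(a)}

\noindent\underline{Choice of a hash function}:

Suppose that $\omega$ in~\eqref{eq:omega} is uniform, so that $\pi,\tilde K,\tilde J$ are independent and $\tilde K$ is uniform. For every value $\beta$ of $B$,
\begin{align}
\Pr\{A\in\beta\mid B=\beta\}&=1/q,\label{eq:collide}\\
\Pr\{A=a\mid B=\beta\}&\le\tfrac{2}{u-b}\le2^{-2q},\quad a\notin\beta.\label{eq:spread}
\end{align}
Here, \eqref{eq:collide} holds because $A\in B$ if and only if $\tilde K\in\tilde J$. For \eqref{eq:spread}, fix $\tilde J$ and $\tilde K\notin\tilde J$. Among the permutations with $\pi(\tilde J)=\beta$, equally many send $\tilde K$ to each of the $u-b$ points outside $\beta$, and their probabilities differ by a factor of at most two.

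Now take $n$ independent copies, denoted by bold letters. Call $(\bm A,\bm B)$ \emph{good} if $A_i\in B_i$ for at most $2n/q$ indices $i$. By \eqref{eq:collide} and Hoeffding's inequality, the probability $\eta$ of not being good, given $\bm B=\bm\beta$, does not depend on $\bm\beta$, and $\eta\le\exp(-2n/q^2)$. By \eqref{eq:spread}, each good pair satisfies
\begin{equation}
\Pr\{\bm A=\bm a\mid\bm B=\bm\beta\}\le2^{-(2q-4)n}.\label{eq:atom}
\end{equation}
We use random binning, as in one-way key agreement~\cite{ac}.

\begin{lemma}\label{lem:hash}
For all large $n$, there is a function $h=(h_1,h_2)$ from $\mathcal{U}^n$ to $\{0,1\}^{(q+1)n}\times\{0,1\}^{(q-6)n}$ with the following properties.
\begin{enumerate}
\item For any $2b$-subsets $D_1,\dotsc,D_n$ of $\mathcal{U}$, $h_1$ takes each value at most $n$ times on $D_1\times\dotsb\times D_n$.
\item Let $\rho=(1-\eta)2^{-(2q-5)n}$. For all $\bm\beta$ and $z$, the probability
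\[
\rho(z|\bm\beta)=\Pr\{\text{good},\ h(\bm A)=z\mid\bm B=\bm\beta\}
\]
lies between $(1-2^{-n/4})\rho$ and $(1+2^{-n/4})\rho$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Choose all values of $h$ independently and uniformly. Each count in 1) is binomial with mean one, so it is at least $n$ with probability at most $1/n!$. Each quantity in 2) is a sum of independent non-negative terms, and has mean $\rho$. By \eqref{eq:atom}, each term is at most $2^{1-n}\rho$ once $\eta\le1/2$. By the Chernoff bound, 2) fails for a given $(\bm\beta,z)$ with probability at most $2\exp(-2^{n/2}/6)$. There are only $2^{O(n)}$ conditions in total, so some $h$ satisfies all of them.
\end{IEEEproof}

\noindent\underline{The network code}:

The wires at level one send zeros, and the source sends $M\in\{0,1\}^{(q-6)n}$. Each $\vx C_g$ sends the same $w_Cn$ uniform bits on all its links. Each $\vx P_g$ runs the local code $n$ times, and sends the results to its outputs and to $\vx S_g$, which forward what they receive. Each $\vx B_g$ sends $\bm B_g$, and each $\vx F_g$ sends
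\[
F_g=\big(h_1(\bm A_g),\ M\oplus h_2(\bm A_g)\big).
\]
These are computable, since $B$ depends only on $(C,J)$, and $A$ only on $(C,K)$. The link $\vx P_g\to\vx S_g$ has $n$ spare bits. In these, $\vx P_g$ sends the rank of $\bm A_g$ among the sequences in $D_{g,1}\times\dotsb\times D_{g,n}$ with the same value of $h_1$. By Lemma~\ref{lem:hash}, this takes $\lceil\log n\rceil$ bits.

\noindent\underline{Decoding}:

By Lemma~\ref{lem:local} and downward induction on the level, the strings sent by any view of a wire determine the string sent by that wire. So destination $(g,\mathcal{O})$ knows $\bm U'_g$ and $\bm U_g$, and hence $\bm D_g$. From $h_1(\bm A_g)$ and the rank, it obtains $\bm A_g$, and then $M$. No error is possible.

\noindent\underline{Security}:

Order the cells by level. The key of $\vx C_g$ is uniform, and is independent of $M$, the inputs of $g$, and all earlier $\bm\omega_{g'}$. By \eqref{eq:omega}, the strings $\bm\omega_g$ are therefore uniform, mutually independent, and independent of $M$. So the pairs $(\bm B_g,F_g)$ are conditionally independent given $M$, and
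\begin{align*}
I(M;\bm X_{\mathcal{B}})&\le\sum_g I(M;F_g\mid\bm B_g)\\
&\le\sum_g\big[(2q-5)n-H(h(\bm A_g)\mid\bm B_g)\big].
\end{align*}
Conditioning further on whether the pair is good, and using Lemma~\ref{lem:hash}, gives
\[
H(h(\bm A_g)\mid\bm B_g)\ge(1-\eta)\big[(2q-5)n-\log(1+2^{-n/4})\big].
\]
The leakage is thus at most $N|\Gamma|\big[2qn\eta+\log(1+2^{-n/4})\big]$, which is exponentially small in $n$. \hfill$\blacksquare$

\subsection{Proof of Theorem~\ref{thm:network}(b)}

We first show that an eavesdropper can imitate a destination whenever a certain sum $\Delta$ of conditional mutual informations is small. We then show that, for every code, $\Delta$ is small in some cell.

\noindent\underline{An attack by simulation}:

\begin{lemma}\label{lem:guess}
Let $C,K,B,V,M,F$ be random variables such that $K$ is independent of $(C,B)$, and $(M,F)-(C,K)-(B,V)$ is a Markov chain. Suppose that a list $\Lambda(F,V)$ of size at most $\lambda$ contains $M$ with probability at least $1-\epsilon>0$. Let
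\begin{equation}
\Delta=I(K;V\mid C)+I(C;V\mid B).\label{eq:delta}
\end{equation}
Then $M$ can be guessed from $(B,F)$ with probability at least $\lambda^{-1}2^{-(\Delta+1)/(1-\epsilon)}$.
\end{lemma}

\begin{IEEEproof}
Write $p$ for the given distribution. On seeing $B=\beta$, the guesser draws $\tilde V$ from $p(v|\beta)$, and outputs a uniform element of $\Lambda(F,\tilde V)$. The distribution of $(C,K,B,\tilde V)$ is
\[
\tilde p(c,k,\beta,v)=p(k)\,p(c,\beta)\,p(v|\beta).
\]
Define also $p^*(c,k,\beta,v)=p(c,k,v)\,p(\beta|c,v)$. Its $(c,k,v)$ and $(c,\beta,v)$ marginals agree with those of $p$. On its support, $\tilde p$ is positive and
\[
\frac{p^*(c,k,\beta,v)}{\tilde p(c,k,\beta,v)}=\frac{p(k|c,v)}{p(k)}\cdot\frac{p(v|c,\beta)}{p(v|\beta)}.
\]
So the relative entropy of $p^*$ with respect to $\tilde p$ equals $I(K;C,V)+I(C;V|B)=\Delta$.

Under each of the two distributions, generate $(M,F)$ from $(c,k)$ by the true conditional law, and test whether $M\in\Lambda(F,v)$. By the Markov chain, the test succeeds under $p^*$ with probability $\theta\ge1-\epsilon$, and under $\tilde p$ with probability $\tilde\theta=\Pr\{M\in\Lambda(F,\tilde V)\}$. By the data-processing inequality,
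\[
\Delta\ge\theta\log\frac{\theta}{\tilde\theta}+(1-\theta)\log\frac{1-\theta}{1-\tilde\theta}\ge(1-\epsilon)\log\frac1{\tilde\theta}-1.
\]
The guess is correct with probability at least $\tilde\theta/\lambda$.
\end{IEEEproof}

\noindent\underline{Signals and their independence}:

Fix any code for $I_q$. The vertices $\vx S_g$ and the wires at level $N+1$ feed only destinations, through unobserved links. We fix their keys, and those of the destinations, to values that minimise $\Pe$. This does not change the distribution of $(M,\bm X_{\mathcal{B}})$.

We associate a \emph{signal} with each of the following vertices:
\begin{itemize}
\item for a wire, its incoming symbol (if any) together with its key;
\item for $\vx C_g$, its key;
\item for $\vx S_g$, its incoming symbol, which has $sn$ bits;
\item for $\vx B_g$ or $\vx F_g$, the tuple of all its outgoing symbols.
\end{itemize}
Whatever such a vertex sends is a function of its signal. For the rest of this proof, $U,K,L,J,C,S,B,F$ denote the signals of $\vx U_g,\dotsc,\vx F_g$ in the cell $g$ under consideration. Let $Y_x$ be the symbol that $\vx P_g$ sends to its output of type $x$.

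\begin{lemma}\label{lem:tree}
For each cell $g$, there are random variables $\Theta_U,\Theta_K,\Theta_L,\Theta_J$ such that
\begin{enumerate}
\item the signals $U,K,L,J,C$, the keys of $\vx P_g,\vx B_g,\vx F_g$ and the source, the message $M$, and the four $\Theta_x$ are mutually independent;
\item the signals in any view of the output of type $x$ are functions of $(Y_x,\Theta_x)$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Form an undirected graph on the cells, with one edge for each wire that is an output of one cell and an input of another. A cycle in it gives a reduced word of the same length that equals the identity in $\Gamma$. So there is no cycle of length at most $4N+1$, and the cells within distance $2N$ of $g$ induce a tree. Removing $g$ splits this tree into disjoint branches, one for each edge at $g$.

Assign to each cell $g'$ the keys of its four inputs and of $\vx C_{g'},\vx P_{g'},\vx B_{g'}$. Let $\Theta_x$ consist of the keys assigned to the cells in the branch at the output of type $x$. If $g$ is at level $N$, then $\Theta_x$ is empty and 2) is immediate.

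The signal of an input of $g$ depends only on its own key and on keys assigned to the branch at that input. So the variables in 1) depend on disjoint subsets of the keys and $M$, which proves 1).

For 2), each vertex in a view of the output of type $x$ lies in, or is an input or a last-level output of, a cell reached from $g$ by fewer than $N$ forward steps starting along that output. Its signal depends only on keys met by following links backwards, through fewer than $N$ further cells. Such a backward path stays within distance $2N$ of $g$. It can therefore leave the branch only through the link that carries $Y_x$.
\end{IEEEproof}

\noindent\underline{A conservation inequality}:

For each wire, let $\phi$ be the minimum, over its views, of the mutual information between the signal of the wire and the signals in the view. Fix a cell $g$. Write $\phi_x$ and $\phi'_x$ for the values at its input and output of type $x$. Let $\mathcal{O}_x$ be a minimising view of that output, and let $O_x$ be its tuple of signals. Put
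\[
O=O_U,\qquad V=(U,O),
\]
and let $\Delta_g$ be given by \eqref{eq:delta}. We claim that
\begin{multline}
\Delta_g+2\phi_U+\phi_K+\phi_L+\phi_J\\
\le2\phi'_U+\phi'_K+\phi'_L+\phi'_J+4sn.\label{eq:conserve}
\end{multline}

Let $\xi$ and $\xi'$ be any functions of the variables in part 1) of Lemma~\ref{lem:tree} other than $\Theta_x$. Then $(\xi,\xi')-Y_x-O_x$ is a Markov chain. Since $Y_x$ is part of the signal of the output of type $x$,
\begin{equation}
I(\xi;O_x\mid\xi')\le I(Y_x;O_x)\le\phi'_x.\label{eq:pipe}
\end{equation}

Now bound each $\phi_x$ using the views of the inputs that are built from $\mathcal{O}_U,\mathcal{O}_K,\mathcal{O}_L,\mathcal{O}_J$. The chain rule, Lemma~\ref{lem:tree}, \eqref{eq:pipe}, and $H(S)\le sn$ give
\begin{subequations}\label{eq:inputs}
\begin{align}
\phi_U&\le I(U;O|B)+\phi'_K+\phi'_L+sn,\\
\phi_U&\le I(U;O|C,L)+\phi'_J+sn,\\
\phi_K+\phi_L&\le I(K,L;O|U,C,J)+sn,\label{eq:kl}\\
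\phi_J&\le I(J;O|U,C,K,L)+sn.
\end{align}
\end{subequations}
In \eqref{eq:kl}, we used that $K$ and $L$ are independent and have a common view, so that $\phi_K+\phi_L\le I(K,L;O,S,U,C,J)$.

The signal $B$ is a function of $(C,J)$ and the key of $\vx B_g$, and this key is independent of $(U,K,L,J,C,O)$. So conditioning on $B$ in addition to $(C,J)$ has no effect on the other variables in this tuple. By \eqref{eq:pipe},
\begin{align}
\phi'_U&\ge I(U,C,J,K,L;O|B)\notag\\
&\ge I(U;O|B)+I(C;O|U,B)+I(K,L;O|U,C,J)\notag\\
&=I(U;O|B)+I(C;V|B)+I(K,L;O|U,C,J),\label{eq:first}
\end{align}
where the last step holds because $U$ is independent of $(C,B)$. Similarly,
\begin{align}
\phi'_U&\ge I(U,K,J;O|C,L)\notag\\
&=I(U;O|C,L)+I(K;O|U,C,L)\notag\\
&\qquad+I(J;O|U,C,K,L)\notag\\
&\ge I(U;O|C,L)+I(K;V|C)\notag\\
&\qquad+I(J;O|U,C,K,L),\label{eq:second}
\end{align}
because $K$ is independent of $(U,C,L)$, and hence $I(K;O|U,C,L)=I(K;V,L|C)$. Adding the four inequalities \eqref{eq:inputs} and applying \eqref{eq:first} and \eqref{eq:second} proves \eqref{eq:conserve}.

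\noindent\underline{Choosing a cell}:

Sum \eqref{eq:conserve} over all $N|\Gamma|$ cells. Each wire at levels $2,\dotsc,N$ is an input of one cell and an output of one cell, with the same coefficient, so its terms cancel. At level one, $\phi\ge0$. At level $N+1$, a wire of type $x$ has $\phi\le w_xn$. By the choice of $N$,
\[
\sum_g\Delta_g\le|\Gamma|Nn+4sn\,N|\Gamma|.
\]
So some cell $g$ has $\Delta_g\le(4s+1)n$.

For this cell, the estimate of destination $(g,\mathcal{O}_U)$ is a function of $(F,V,S)$. Trying all values of $S$ gives a list $\Lambda(F,V)$ of size at most $2^{sn}$, which contains $M$ with probability at least $1-\Pe$. The signal $F$ is a function of $(M,C,K)$ and the keys of the source and $\vx F_g$. Lemma~\ref{lem:tree} therefore gives both the independence and the Markov chain required by Lemma~\ref{lem:guess}. The eavesdropper observes $B$ and $F$, so Lemma~\ref{lem:guess} proves (b). \hfill$\blacksquare$

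\begin{remark}
Keys at vertices other than the source are essential to the gap. Suppose that only the source randomises, and that there is one message and one eavesdropper. Then the symbols crossing any source--destination cut in the forward direction determine all that the destination receives. By Fano's inequality, $\Cs$ is at most the smallest cut capacity after $\mathcal{B}$ is deleted. A multicast code that avoids $\mathcal{B}$ attains this value with zero leakage~\cite{acly}.
\end{remark}

\begin{remark}
The size of $I_q$ and its number of destinations grow very quickly with $q$. We do not know whether the gap is also unbounded for networks with a single destination.
\end{remark}

\section{Consequences for the Mapping to\\ Secure Index Coding}

We now apply the augmentation and the network-to-index coding mapping of~\cite{ovky} to $I_q$, taking all messages to be uniform.

\noindent\underline{The index-coding instance $\hat I_q$}:
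\begin{itemize}
\item The messages are $M$, a message $\hat X_e$ of $c_en$ bits for each link $e$, and a message $\hat Z_v$ for each vertex $v$. The length of $\hat Z_v$ is $n$ times the total outgoing capacity of $v$.
\item For each link $e$ with tail $v$, one receiver wants $\hat X_e$. It knows $\hat Z_v$, the messages of the links entering $v$, and also $M$ if $v$ is the source.
\item For each destination, one receiver wants $M$. It knows the messages of the links entering that destination.
\item The eavesdropper knows $\hat{\bm X}_{\mathcal{B}}$, so the leakage is $I(M;\Xb,\hat{\bm X}_{\mathcal{B}})$.
\item The prescribed broadcast rate is $\cb=\sum_{e\in\mathcal{E}}c_e$.
\end{itemize}

\begin{theorem}\label{thm:index}
Fix a power of two $q\ge8$, and consider randomised index codes for $\hat I_q$ with zero leakage.
\begin{enumerate}
\item[(a)] With zero error and $\cb n$ broadcast bits, the rate of $M$ is at most $10\log q+31+1/n$.
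\item[(b)] With exponentially small error probability and $\cb n$ broadcast bits, rate $q-6$ is attained for all large $n$.
\item[(c)] With zero error and $\cb n+O(\log n)$ broadcast bits, rate $q-6$ is attained for all large $n$.
\end{enumerate}
The implied constants depend on $q$.
\end{theorem}

Thus, rate $q-6$, together with the prescribed rates of the other messages and of the broadcast, lies in the closure of the zero-error, perfectly secure rate region of $\hat I_q$. In contrast, $\Cp(I_q)=O(\log q)$. Giving each link of $I_q$ an extra $o(n)$ bits does not alter this, as it only amounts to a block size of $n+o(n)$.

For part (c), we need a way to remove a small bias exactly.

\begin{lemma}\label{lem:flip}
Suppose that the probabilities of a distribution $p$ on $\{0,1\}^d$ differ by a factor of at most $1+1/d$. Then there is a randomised rule that flips at most one bit of a sample from $p$ and yields an exactly uniform string.
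\end{lemma}

\begin{IEEEproof}
Let $z^{(j)}$ denote $z$ with bit $j$ flipped. Set $p_0=p$ and $p_j(z)=\frac12[p_{j-1}(z)+p_{j-1}(z^{(j)})]$, so that $p_d$ is uniform. All values of all $p_j$ lie between $\min p$ and $(1+1/d)\min p$. Hence
\[
f_j(z)=\max\{p_{j-1}(z)-p_j(z),0\}\le p(z)/d.
\]
Given $z$, flip bit $j$ with probability $f_j(z)/p(z)$, and flip nothing with the remaining probability. The difference $p_{j-1}-p_j$ takes opposite values at $z$ and $z^{(j)}$. So the new probability of $z$ is
\[
p(z)+\sum_{j}\big[f_j(z^{(j)})-f_j(z)\big]=p(z)+\sum_j\big[p_j(z)-p_{j-1}(z)\big],
\]
which equals $p_d(z)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:index}]

\noindent\underline{Part (a)}:

We use the translation of~\cite{eel,ovky}. Let $W=(M,\hat{\bm Z}_{\mathcal{V}})$. Running the link receivers in topological order recovers $\hat{\bm X}_{\mathcal{E}}$ from $(W,\Xb)$. So
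\[
\cb n\ge I(W;\Xb)+I(\hat{\bm X}_{\mathcal{E}};\Xb|W)=I(W;\Xb)+\cb n,
\]
and $W$ is independent of $\Xb$. Condition on any possible value of $\Xb$. Then $W$ keeps its distribution, and the decoders form a zero-error network code for $I_q$ with keys $\hat{\bm Z}_{\mathcal{V}}$ and link symbols $\hat{\bm X}_{\mathcal{E}}$. This code has zero leakage, because $M$ is independent of $(\Xb,\hat{\bm X}_{\mathcal{B}})$. Theorem~\ref{thm:network}(b) gives the bound.

\noindent\underline{Part (b)}:

The sender runs the network code of Theorem~\ref{thm:network}(a), taking the keys from $\hat{\bm Z}_{\mathcal{V}}$, and forms the string
\begin{equation}
(\hat X_e\oplus X_e: e\in\mathcal{E}).\label{eq:broadcast}
\end{equation}
From this string, each receiver can recover the symbols entering its vertex. It can then compute $X_e$ and so $\hat X_e$, or else decode $M$. The string is uniform and independent of $(M,\bm X_{\mathcal{E}})$. So the eavesdropper learns only $\bm X_{\mathcal{B}}$ and independent uniform bits.

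Before sending, the sender tests each cell independently. It rejects $g$ if $(\bm A_g,\bm B_g)$ is not good. Otherwise, it accepts $g$ with probability
\[
(1-2^{-n/4})\rho\,/\,\rho(h(\bm A_g)|\bm B_g),
\]
which is at most one by Lemma~\ref{lem:hash}. A cell is accepted with probability $(1-2^{-n/4})(1-\eta)$. Given acceptance, $h(\bm A_g)$ is exactly uniform and independent of $\bm B_g$.

If all cells are accepted, the sender broadcasts \eqref{eq:broadcast}. Otherwise, it broadcasts $\cb n$ fresh uniform bits. The choice between these cases is independent of $M$, and in each case so is the eavesdropper's observation. The leakage is therefore zero. The error probability is at most $N|\Gamma|(\eta+2^{-n/4})$.

\noindent\underline{Part (c)}:

The sender now appends a short string $\Xi$ to \eqref{eq:broadcast}, and the vertices of the simulated network may use $\Xi$. As in part (b), it suffices that the network code has zero error and that $(\Xi,\bm X_{\mathcal{B}})$ is independent of $M$.

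Call $\bm\omega\in\{0,1\}^{w_Cn}$ good if it yields a good pair $(\bm A,\bm B)$. Let $r=n^4$. For large $n$, there are shifts $\sigma_1,\dotsc,\sigma_r$ such that, for every $\bm\omega$, fewer than $n^2$ of the strings $\bm\omega\oplus\sigma_i$ fail to be good. Indeed, for independent uniform shifts and a given $\bm\omega$, this is violated with probability at most $(r\eta)^{n^2}\le2^{-n^2}$, and there are only $2^{w_Cn}$ values of $\bm\omega$.

The sender processes the cells level by level, using fresh randomness for each. It takes two steps in cell $g$.

First, it computes $\bm\omega_g$, and chooses $i_g$ uniformly among the indices $i$ for which $\bm\omega_g\oplus\sigma_i$ is good. It includes $i_g$ in $\Xi$, and $\vx C_g$ adds $\sigma_{i_g}$ to its key before using it. From now on, $\bm A_g$ and $\bm B_g$ refer to the shifted string. As before, $\bm\omega_g$ is uniform and independent of $M$ and of all strings and choices in earlier cells. So, for each $i$ and each good $\bm\omega'$,
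\[
1\le r2^{w_Cn}\Pr\{i_g=i,\ \bm\omega_g\oplus\sigma_i=\bm\omega'\}\le\frac1{1-n^{-2}}.
\]
Condition on any value of $(i_g,\bm B_g,h_1(\bm A_g))$. By Lemma~\ref{lem:hash}, the probabilities of the values of $h_2(\bm A_g)$ then differ by a factor of at most
\[
\frac{1+2^{-n/4}}{(1-2^{-n/4})(1-n^{-2})}\le1+\frac1{(q-6)n}
\]
for large $n$.

Second, the sender applies Lemma~\ref{lem:flip} to this conditional distribution. This selects a position $j_g\in\{0,\dotsc,(q-6)n\}$ to flip, where zero means no flip. The resulting string $Q_g$ is exactly uniform and independent of $(i_g,\bm B_g,h_1(\bm A_g))$. The sender includes $j_g$ in $\Xi$ twice, under one-time pads taken from the otherwise unused keys of $\vx F_g$ and $\vx P_g$. Vertex $\vx F_g$ sends $(h_1(\bm A_g),M\oplus Q_g)$. Vertex $\vx P_g$ passes $j_g$ to $\vx S_g$ in the remaining spare bits, and the eavesdropper observes no link into or out of $\vx S_g$.

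Each destination of cell $g$ recovers $\bm A_g$ as before, then $Q_g$, and then $M$. So there is no error. The encrypted positions are uniform, and are independent of $M$, the indices $i_g$, and $\bm X_{\mathcal{B}}$. The tuples $(i_g,\bm B_g,h_1(\bm A_g),Q_g)$ are independent of each other and of $M$, and each $Q_g$ is a perfect one-time pad for $M$. So $(\Xi,\bm X_{\mathcal{B}})$ is independent of $M$. Finally, $\Xi$ has $O(\log n)$ bits per cell, and the number of cells does not depend on $n$.
\end{IEEEproof}

\end{document}
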